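# A SHORT PROOF OF NOOR'S THEOREMS ON VARIATIONAL-LIKE INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive Noor's results on an iterative method and a merit function for variational-like inequalities from one identity. The hypotheses of his convergence theorem turn out to force $\eta(v,u)=v-u$, and cluster points can then be identified without taking limits in the auxiliary problem. For a solvable problem with a lower semicontinuous nonlinear term, and under Noor's other hypotheses, the method converges in finite dimensions. In Hilbert space it converges weakly if the solution is unique or the auxiliary function has a weakly sequentially continuous derivative. Examples show that these provisos, which are absent from the original statement, cannot be omitted. The merit function theorem needs none of them.

*Mathematics subject classification:* 49J40, 90C33.

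*Key words and phrases:* Variational-like inequalities, auxiliary principle, preinvex functions, merit functions.

## 1. Introduction

A variational-like inequality is obtained from a variational inequality by putting a function $\eta(v,u)$ in place of the difference $v-u$; see Parida and Sen [13]. Noor [11] treated such problems by the auxiliary principle, for which see Glowinski, Lions and Trémolières [9] and Cohen [7]. He identified the auxiliary problem with a minimization problem and drew two main conclusions. The first [11, Theorem 3.2] is the convergence of an iterative method for co-coercive operators, modelled on Zhu and Marcotte [19]. The second [11, Theorem 4.1] is that the inequality has a merit function of the kind studied by Fukushima [8] and Zhu and Marcotte [18].

The convergence theorem is the harder one. Its proof in [11] reaches $\|u_{n+1}-u_n\|\to0$ and refers to [19] for the rest. Related theorems, under different hypotheses, are due to Ansari and Yao [1] and to Ceng, Ansari and Yao [5], who use the Fan–KKM lemma. For $\eta(v,u)=v-u$, the closest work is that of Zhu and Marcotte [19], Renaud and Cohen [14], and Bùi and Combettes [4]. The customary way to show that a weak cluster point is a solution is to pass to the limit in the auxiliary problem. This requires control of $E'(u_{n+1})-E'(u_n)$, where $E$ is the auxiliary function. Verma [15], for instance, assumes that $E'$ is Lipschitz continuous. In the much more general Theorem 2.8 of [4], the identification of cluster points is a separate hypothesis, called focusing.

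In this paper we shorten the argument in three ways.

1. We show in a few lines that the hypotheses of the convergence theorem imply $\eta(v,u)=v-u$. Solving the auxiliary problem is then the minimization of a strongly convex function.
2. A single identity gives the minimization property, the descent estimate and the merit function.
3. We normalize the data so that the operator and the nonlinear term both vanish at a solution, and show that both vanish at every weak cluster point. This step needs neither $\|u_{n+1}-u_n\|\to0$ nor any continuity of $E'$.

Read literally, the convergence theorem of [11] is false. It omits the solvability of the problem, which its proof uses. In infinite dimensions it also needs lower semicontinuity of the nonlinear term, and even then the iterates may fail to converge weakly. Theorem 3.2 below gives the whole assertion for solvable problems with real-valued data in finite dimensions, together with a corrected form in Hilbert space. Examples 3.1 and 3.2 justify the corrections. Theorems 3.1, 4.1 and 4.2 of [11] are proved with no added hypotheses. We keep the theorem numbers of [11] and use none of its results.

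## 2. Formulation and Basic Results

Let $H\ne\{0\}$ be a real Hilbert space, and let $T:H\to H$ and $\eta:H\times H\to H$ be given.

**DEFINITION 2.1** (cf. [11, 16]). A proper function $F:H\to\mathbb R\cup\{+\infty\}$ is *preinvex with modulus* $\beta\ge0$ if, for $u,v\in\operatorname{dom}F$ and $t\in[0,1]$,

$$F(u+t\eta(v,u))\le(1-t)F(u)+tF(v)-\tfrac\beta2\,t(1-t)\|v-u\|^2. \tag{2.1}$$

We say *preinvex* when $\beta=0$ and *strongly preinvex* when $\beta>0$.

Definition 2.5 of [11] has $\beta$ in place of $\beta/2$, whereas the convergence proof there uses $\beta/2$. Condition (2.1) is the weaker requirement, so our results cover both readings.

**DEFINITION 2.2.** The following conditions are understood to hold for all $u,v,z\in H$ and $t\in[0,1]$.

(i) $T$ is *$\eta$-co-strongly monotone* with constant $\alpha>0$ if $\langle Tu-Tv,\eta(u,v)\rangle\ge\alpha\|Tu-Tv\|^2$.

(ii) $\eta$ is *Lipschitz continuous* with constant $\mu>0$ if $\|\eta(v,u)\|\le\mu\|v-u\|$.

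(iii) $\eta$ is *prelinear in the first argument* if $\eta(u+t\eta(v,u),z)=(1-t)\eta(u,z)+t\eta(v,z)$.

**ASSUMPTION 2.1.** $\eta(u,v)=\eta(u,z)+\eta(z,v)$ for all $u,v,z\in H$.

This assumption gives $\eta(u,u)=0$ and $\eta(u,v)=-\eta(v,u)$.

Throughout, $\varphi:H\to\mathbb R\cup\{+\infty\}$ is proper and preinvex, and $E:H\to\mathbb R$ is Gâteaux differentiable and preinvex with modulus $\beta\ge0$. In (2.1) for $E$, subtract $E(u)$, divide by $t$ and let $t\downarrow0$. This gives

$$B(v,u):=E(v)-E(u)-\langle E'(u),\eta(v,u)\rangle\ge\tfrac\beta2\|v-u\|^2. \tag{2.2}$$

The theorems use only the following textbook facts [2]. Bounded sequences in $H$ have weakly convergent subsequences. A proper lower semicontinuous convex function is weakly lower semicontinuous and has a continuous affine minorant. In finite dimensions, a differentiable convex function has a continuous gradient.

**LEMMA 2.1.** *A strongly preinvex function $F$ that is lower semicontinuous and bounded below has exactly one minimizer.*

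*Proof.* Taking $t=1/2$ in (2.1), we get

$$\tfrac\beta8\|v-u\|^2\le\tfrac12\big(F(u)+F(v)\big)-\inf F.$$

So a minimizing sequence is Cauchy, its limit is a minimizer, and any two minimizers coincide. ∎

**LEMMA 2.2.** *If $E$ is strongly preinvex, $\eta$ is Lipschitz continuous with constant $\mu$, and Assumption 2.1 holds, then $\eta(v,u)=v-u$ for all $u,v\in H$. In particular, $\mu\ge1$.*

*Proof.* By (2.2),

$$E(v)\ge E(u)-\mu\|E'(u)\|\,\|v-u\|+\tfrac\beta2\|v-u\|^2.$$

Thus $E$ is lower semicontinuous and bounded below, and so has a unique minimizer $p$. Taking $t=1$ in (2.1) gives $E(u+\eta(p,u))\le E(p)$, whence $\eta(p,u)=p-u$ for every $u$. Therefore $\eta(v,u)=\eta(p,u)-\eta(p,v)=v-u$. ∎

**REMARK 2.1.** Zălinescu [17] has pointed out other cases in which hypotheses from the invexity literature are trivial or void. We have not seen Lemma 2.2 stated before. It uses (2.1), and makes no claim about papers that assume only the weaker inequality (2.2).

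## 3. Iterative Methods

The variational-like inequality asks for $u\in\operatorname{dom}\varphi$ with

$$\langle Tu,\eta(v,u)\rangle+\varphi(v)-\varphi(u)\ge0\quad\text{for all }v\in H. \tag{3.1}$$

Given $\rho>0$ and $u\in H$, the auxiliary problem asks for $w\in\operatorname{dom}\varphi$ with

$$G_u(v,w):=\langle E'(w)-E'(u)+\rho Tu,\eta(v,w)\rangle+\rho\varphi(v)-\rho\varphi(w)\ge0\quad\text{for all }v\in H. \tag{3.2}$$

Up to an additive constant, the auxiliary functional of [11] is

$$I_u(v)=B(v,u)+\rho\langle Tu,\eta(v,u)\rangle+\rho\varphi(v). \tag{3.3}$$

Under Assumption 2.1 we have, for $w\in\operatorname{dom}\varphi$,

$$I_u(v)-I_u(w)=G_u(v,w)+B(v,w), \tag{3.4}$$

since both sides equal $E(v)-E(w)+\langle\rho Tu-E'(u),\eta(v,w)\rangle+\rho\varphi(v)-\rho\varphi(w)$. This is a form of the three-point identity of Chen and Teboulle [6].

**THEOREM 3.1.** *Suppose that Assumption 2.1 holds and that $\eta$ is prelinear in the first argument. Then $w$ minimizes $I_u$ if and only if $w$ solves* (3.2).

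*Proof.* Since $B\ge0$, (3.4) shows that a solution of (3.2) is a minimizer. Conversely, let $w$ be a minimizer, let $v\in\operatorname{dom}\varphi$, and put $w_t=w+t\eta(v,w)$. Prelinearity gives $\eta(w_t,w)=t\eta(v,w)$. By the preinvexity of $\varphi$ and the differentiability of $E$,

$$0\le G_u(w_t,w)+B(w_t,w)\le t\,G_u(v,w)+o(t)\qquad(t\downarrow0).$$

Hence $G_u(v,w)\ge0$. ∎

**ALGORITHM 3.1.** Choose $u_0\in H$. For $n\ge0$, let $u_{n+1}$ be the solution of (3.2) with $u=u_n$.

**THEOREM 3.2.** *Suppose that Assumption 2.1 holds, $T$ is $\eta$-co-strongly monotone with constant $\alpha$, $E$ is strongly preinvex with modulus $\beta$, $\eta$ is Lipschitz continuous with constant $\mu$, and $\varphi$ is lower semicontinuous.*

(a) *Problem* (3.2) *has exactly one solution for every $u\in H$ and $\rho>0$.*

*Suppose also that* (3.1) *is solvable and that $0<\rho<2\alpha\beta$, which is the case if $0<\rho<2\alpha\beta/\mu^2$.*

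(b) *The sequence $\{u_n\}$ is bounded, and all its weak cluster points solve* (3.1).

(c) *If $\dim H<\infty$, then $\{u_n\}$ converges to a solution of* (3.1). *In any dimension, it converges weakly to a solution if the solution is unique or if $E'$ is sequentially weak-to-weak continuous.*

*Proof.* By Lemma 2.2, $\eta(v,u)=v-u$ and $\mu\ge1$. Thus $\varphi$ is convex, $E$ is strongly convex, and Theorem 3.1 applies.

(a) The function $I_u$ is strongly convex and lower semicontinuous. It is bounded below by (2.2), because $\varphi$ has a continuous affine minorant. Apply Lemma 2.1 and Theorem 3.1.

(b) Let $z$ be any solution of (3.1). Replace $T$ by $T-Tz$ and $\varphi$ by $\varphi-\varphi(z)+\langle Tz,\cdot-z\rangle$. This leaves (3.1), (3.2) and the hypotheses unchanged. We may therefore assume that

$$Tz=0,\qquad\varphi(z)=0,\qquad\varphi\ge0,$$

the last relation being (3.1) at $z$. Co-strong monotonicity gives

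$$I_{u_n}(z)\le B(z,u_n)-\rho\alpha\|Tu_n\|^2,$$

while (2.2) and completing the square give

$$I_{u_n}(u_{n+1})\ge\rho\varphi(u_{n+1})-\frac{\rho^2}{2\beta}\|Tu_n\|^2.$$

By (3.4) and (3.2), $B(z,u_{n+1})\le I_{u_n}(z)-I_{u_n}(u_{n+1})$. Hence

$$B(z,u_{n+1})+\rho\Big(\alpha-\frac{\rho}{2\beta}\Big)\|Tu_n\|^2+\rho\varphi(u_{n+1})\le B(z,u_n). \tag{3.5}$$

All terms are nonnegative. So $B(z,u_n)$ decreases to a limit, $\{u_n\}$ is bounded by (2.2), and

$$\|Tu_n\|\to0,\qquad\varphi(u_n)\to0.$$

Let $u_{n_k}\rightharpoonup x$. Weak lower semicontinuity gives $\varphi(x)=0$. Moreover,

$$\alpha\|Tx\|^2=\lim_k\alpha\|Tx-Tu_{n_k}\|^2\le\lim_k\langle Tx-Tu_{n_k},x-u_{n_k}\rangle=0.$$

Since $Tx=0$ and $\varphi\ge0=\varphi(x)$, the point $x$ solves (3.1).

(c) It suffices to show that any two weak cluster points $x,y$ coincide. By (b), this is clear if the solution is unique. If $E'$ is sequentially weak-to-weak continuous, we use Opial's argument [12]. Both points are solutions, and $z$ was an arbitrary solution in (b), so

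$$B(x,u_n)-B(y,u_n)=E(x)-E(y)-\langle E'(u_n),x-y\rangle$$

converges. Its limit is $-B(y,x)$ along a subsequence tending weakly to $x$, and $B(x,y)$ along one tending weakly to $y$. Thus $B(x,y)+B(y,x)=0$, and $x=y$ by (2.2). In finite dimensions $E'$ is continuous and weak convergence is norm convergence, so this case is included. ∎

**REMARK 3.1.** (i) If $\dim H<\infty$ and $\varphi$ is real-valued, then $\varphi$ is convex by Lemma 2.2, and hence continuous. In this case the only hypothesis added to [11, Theorem 3.2] is the solvability of (3.1).

(ii) The Lyapunov function $B(z,u_n)$ is that of [19, 11], and estimates of the type (3.5) are known; compare [4, Proposition 2.5]. The convergence $Tu_n\to Tz$ is familiar from the classical forward–backward method [2]. The saving here comes from keeping the two terms $\|Tu_n\|^2$ and $\varphi(u_{n+1})$, which by themselves identify the cluster points.

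The next two examples are not used in any proof. They show that the provisos in Theorem 3.2 cannot be omitted. In both, $\eta(v,u)=v-u$.

**EXAMPLE 3.1.** Let $E=\frac12\|\cdot\|^2$.

(i) If $H=\mathbb R$, $T\equiv1$ and $\varphi=0$, then (3.1) has no solution and $u_n=u_0-n\rho$ is unbounded.

(ii) Let $\dim H=\infty$, $T=0$ and $\varphi=|\ell|$, where $\ell$ is a discontinuous linear functional. Then $0$ solves (3.1). If $\ell(u)\ne0$, then $I_u$ is everywhere positive, but its infimum is $0$ because $\ker\ell$ is dense. Hence (3.2) has no solution.

**EXAMPLE 3.2.** *The iterates may fail to converge weakly even when $T=0$, $\varphi$ is convex and Lipschitz, $E$ is smooth and strongly convex, and* (3.1) *is solvable.*

We use the following result of Güler [10]; see also [3]. There are a proper lower semicontinuous convex function $f$ on $\ell^2$ and a sequence $\{y_n\}$ with

$$s_n:=y_n-y_{n+1}\in\partial f(y_{n+1}) \tag{3.6}$$

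that converges weakly, but not in norm, to a minimizer of $f$. After translations, the limit is $0$ and $f(0)=0$. Replace $f$ by the supremum of $0$ and the affine minorants $f(y_{n+1})+\langle s_n,\cdot-y_{n+1}\rangle$. This preserves (3.6) and $f\ge0=f(0)$. It also makes $f$ Lipschitz, since $\{s_n\}$ is bounded. As $\langle s_n,y_{n+1}\rangle\ge0$, the norms $\|y_n\|$ decrease to a limit $c$, and $c>0$.

Each coordinate of $y_n$ tends to $0$. We can therefore choose inductively $n_1<n_2<\cdots$ and disjoint finite sets $J_k$ of coordinates such that the part of $y_{n_k}$ outside $J_k$ has norm less than $1/k$. Let $P$ be the coordinate projection onto $\bigcup_kJ_{2k}$, and put $q(y)=\|Py\|^2$. Then $q(y_{n_k})$ tends to $c^2$ along even $k$ and to $0$ along odd $k$.

Let $H=\mathbb R\times\ell^2$. Choose $R>\sup_n(\|y_n\|^2+q(y_n)^2)$ and a smooth compactly supported function $\chi:\mathbb R\to\mathbb R$ equal to $1$ on $[0,R]$. For $u=(x,y)$ and $0<\varepsilon\le1$, set

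$$E(u)=\tfrac12\|u\|^2+\varepsilon\chi(\|u\|^2)\Big(\tfrac\varepsilon2q(y)^2-xq(y)\Big),\qquad\varphi(u)=f(y).$$

The second derivative of the second summand of $E$ is $O(\varepsilon)$ uniformly on $H$. Fix $\varepsilon$ so small that $E$ is strongly convex with modulus $1/2$. For $\|u\|^2<R$ we have

$$E(u)=\tfrac12\|y\|^2+\tfrac12\big(x-\varepsilon q(y)\big)^2,$$

so the points $u_n=(\varepsilon q(y_n),y_n)$ satisfy $E'(u_n)=(0,y_n)$. By (3.6), they are the iterates of Algorithm 3.1 for $T=0$ and $\rho=1$. The step size condition holds because $\alpha$ is arbitrary, and $0$ solves (3.1). However, the first coordinate of $u_n$ does not converge.

## 4. Merit Functions

In this section $E$ need only be differentiable and preinvex, so Lemma 2.2 is not used. No semicontinuity of $\varphi$ is assumed.

**DEFINITION 4.1.** A *merit function* for (3.1) is a function $\Psi:H\to[0,+\infty]$ whose zeros are exactly the solutions of (3.1).

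Following [11, (4.1)–(4.2)], put

$$L(u,w)=E(u)-E(w)+\varphi(u)-\varphi(w)+\langle Tu-E'(u),\eta(u,w)\rangle,$$

$$\Psi(u)=\sup_{w\in\operatorname{dom}\varphi}L(u,w). \tag{4.1}$$

**THEOREM 4.1.** *Suppose that Assumption 2.1 holds and that $\eta$ is prelinear in the first argument. Then $\Psi$ is a merit function for* (3.1).

*Proof.* Outside $\operatorname{dom}\varphi$ we have $\Psi=+\infty$. For $u\in\operatorname{dom}\varphi$ and $\rho=1$ we have $L(u,w)=I_u(u)-I_u(w)$, so $\Psi(u)=I_u(u)-\inf I_u\ge0$. By Theorem 3.1, this vanishes exactly when $G_u(v,u)\ge0$ for all $v$, which is (3.1). ∎

**REMARK 4.1.** When $\Psi$ is rewritten in [11, (4.4)], the arguments of $B$ are interchanged, apparently by a misprint. The resulting function $\sup_w\{-G_u(w,u)-B(u,w)\}$, with $\rho=1$, is also a merit function under the same hypotheses. It is nonnegative (take $w=u$), and it vanishes at solutions because $B\ge0$. If $G_u(v,u)<0$, put $w_t=u+t\eta(v,u)$ and $e(t)=E(w_t)$. Then

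$$G_u(w_t,u)\le tG_u(v,u),\qquad B(u,w_t)=e(0)-e(t)+te'(t).$$

The mean value theorem gives $t_k\downarrow0$ with $e'(t_k)\to e'(0)$. Hence $B(u,w_{t_k})=o(t_k)$, and the supremum is positive.

For completeness we include the error bound. Its proof is the computation of [11], written as an identity.

**THEOREM 4.2.** *Let $u$ solve* (3.1), *let $0<\beta_1<\alpha_1$, and suppose that for all $v\in H$*

$$\langle Tv-Tu,\eta(v,u)\rangle\ge\alpha_1\|v-u\|^2,\qquad\langle E'(v)-E'(u),\eta(v,u)\rangle\le\beta_1\|v-u\|^2.$$

*Then the function* (4.1) *satisfies $\Psi(v)\ge(\alpha_1-\beta_1)\|v-u\|^2$ for all $v\in H$.*

*Proof.* We have $\Psi(v)\ge L(v,u)$ and

$$\begin{aligned}L(v,u)={}&B(v,u)+\big[\langle Tu,\eta(v,u)\rangle+\varphi(v)-\varphi(u)\big]\\&+\langle Tv-Tu,\eta(v,u)\rangle-\langle E'(v)-E'(u),\eta(v,u)\rangle.\end{aligned}$$

The first two terms are nonnegative by (2.2) and (3.1). The second line is at least $(\alpha_1-\beta_1)\|v-u\|^2$. ∎
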